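\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\usepackage{cite}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal Stability of Two-Window STFT Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sampled STFT magnitudes for two suitable compactly supported windows determine each time slice of a signal up to a phase and a conjugate reflection. The stability theorem of Chen, Lu, Sun and Zhao for this problem uses a third window and a transversality condition at every point of a frequency block. We remove both requirements. We give an explicit two-window algorithm which, at noise level $\delta$, recovers every signal with error $\delta^{1/2-\kappa}$ on frequency blocks of length up to $c_\kappa\log(1/\delta)$. We then determine the optimal H\"older exponent. For windows supported in $[-B,B]$, a frequency shift $b<1/(2B)$ and a block of length $\theta\log(1/\delta)/(2\pi B)$ with $0<\theta\le1$, the minimax error is $\delta^{\mathcal H(\theta)+o(1)}$, where $\pi\mathcal H(\theta)=\arccos\theta-\theta\arcosh(1/\theta)$. For $\theta>1$ it does not tend to zero. The third window changes neither the exponent nor the threshold.
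\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks for a signal when only the moduli of its linear measurements are known. In ptychography and audio processing, these measurements are values of the short-time Fourier transform (STFT)
\[
\mathcal V_\phi f(t,\omega)=\int_{\mathbb R}f(x)\overline{\phi(x-t)}e^{-2\pi i\omega x}\,dx,\qquad f,\phi\in L^2(\mathbb R).
\]
In practice the moduli are sampled and noisy. One therefore wants to know how much of $f$ they determine at a given noise level, and how to compute it.

Uniqueness is comparatively well understood. Grohs and Liehr \cite{GL} showed that one window and a lattice never suffice for all of $L^2(\mathbb R)$. Grohs, Liehr and Rathmair \cite{GLR} obtained uniqueness with four windows, and Sun and Zhou \cite{SZ} found the optimal density for such windows. For a suitable $\phi$ supported in $[-B,B]$, Chen, Lu, Sun and Zhao \cite{CLSZ1} proved that the two windows $\phi$ and $\phi(x)(e^{2\pi ibx}-1)$ determine all nonseparable signals. At a fixed time, their measurements are samples of $|h(x)|$ and $|h(x+b)-h(x)|$ for a function $h$ in the Paley-Wiener space $\mathrm{PW}_B^2$. This conjugate phase retrieval problem goes back to McDonald \cite{McD}. Lai, Littmann and Weber \cite{LLW} and Cheng, Wu and Xian \cite{CWX} gave algorithms for it that use additional measurements.

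Stability is more delicate. Cahill, Casazza and Daubechies \cite{CCD} and Alaifari and Grohs \cite{AG} proved that phase retrieval from frames is never uniformly stable in infinite dimensions. For real bandlimited functions, the stability constant grows at least exponentially with the length of the block to be recovered \cite[Example 2.11]{CCD}. Positive results typically assume that the measurements are well connected, as in Grohs and Rathmair \cite{GR} and Cheng, Daubechies, Dym and Lu \cite{CDDL}, or use many windows, as in Alaifari and Yang \cite{AY}.

The closest earlier work is that of Chen, Lu, Sun and Zhao \cite{CLSZ2}. They found their two-window algorithm sensitive to noise, added a third window, and introduced the $K$-sign method. Let $h_n=h(\beta+nb)$, $J=\{0,\dots,N\}$ and $E_J=\sum_{n\in J}|h_n|^2$. Their main results \cite[Theorems 4.1 and 4.2]{CLSZ2} state that small noise is amplified on $J$ by a factor $O(1/\nu)$, provided that
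\begin{equation}\label{eq:trans}
S_n:=|\im(h_{n+1}\overline{h_n})|\ge\nu E_J\qquad\text{for all }0\le n<N.
\end{equation}
This transversality condition fails as soon as one sample vanishes or two neighbouring samples have a real ratio.

In this paper, we prove stability with two windows and for all signals of norm at most one. Write $\delta$ for the noise level. We first give an explicit algorithm whose error on a block with $N\le c_\kappa\log(1/\delta)$ is at most
\[
\frac{\delta^{1-\kappa}}{b\max_nS_n+\sqrt\delta},
\]
where $\kappa>0$ is arbitrarily small (Theorems~\ref{thm:block} and~\ref{thm:slice}). Thus the minimum in \eqref{eq:trans} is replaced by a maximum, and the error is at most $\delta^{1/2-\kappa}$ even when every $S_n$ vanishes. When \eqref{eq:trans} does hold, we obtain the $O(1/\nu)$ bound of \cite{CLSZ2} on blocks of any length without the third window (Corollary~\ref{cor:long}).

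Our main result, Theorem~\ref{thm:main}, gives the exact H\"older exponent of the problem. Let $b<1/(2B)$ and $2\pi BbN/\log(1/\delta)\to\theta$. For $0<\theta\le1$, the least possible worst-case error on the block is $\delta^{\mathcal H(\theta)+o(1)}$, where
\begin{equation}\label{eq:H}
\mathcal H(\theta)=\frac1\pi\Big(\arccos\theta-\theta\arcosh\frac1\theta\Big)=\frac1\pi\int_\theta^1\arcosh\frac1t\,dt
\end{equation}
decreases from $1/2$ to $0$. For $\theta>1$ the error stays bounded away from zero. Hence $e^{-2\pi BT}$ is the critical noise level for a frequency block of length $T$. The answer is the same for two windows, for the three windows of \cite{CLSZ2}, and for any fixed number of windows of that form. As a consequence, we find the asymptotic minimax error on Sobolev balls up to a factor $\sqrt2$ (Corollary~\ref{cor:sob}).

Like the stability theorems of \cite{CLSZ2}, our results concern one time slice. We use a sampling step at most $1/(4B)$, as the algorithms of \cite{CLSZ2} do, and we use samples outside the block, whereas \cite[Theorem 4.1]{CLSZ2} involves only the points of the block. Some oversampling is unavoidable without \eqref{eq:trans}: at step $b=1/(2B)$, the sample sequences $(\dots,0,1,0,0,\pm1,0,\dots)$ have the same three-window data. The exponent $\mathcal H(\theta)$ is attained by any signal consistent with the data. We do not claim that our algorithm attains it, and we do not determine it at the endpoint $b=1/(2B)$.

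\section{Preliminaries and a Multi-Window Lower Bound}

This section fixes the measurement model, collects the basic tools, and shows which accuracy no algorithm can exceed.

\subsection{The measurements}
Let $\phi$ be a window supported in $[-B,B]$, and fix $0<b\le1/(2B)$ and $0<\mathfrak b\le1/(4B)$. Put $\psi_0=\phi$ and $\psi_j(x)=\phi(x)(e^{2\pi ijbx}-1)$ for $j\ge1$. For a fixed time $t_0$, let
\[
g(t)=f(t+t_0)\overline{\phi(t)},\qquad h=\mathcal Fg.
\]
Then $|\mathcal V_{\psi_j}f(t_0,\cdot)|=|\nabla_jh|$, where $\nabla_0h=h$ and $\nabla_jh=h(\cdot+jb)-h$ for $j\ge1$. We call $h$ \emph{admissible} if $g\in L^2[-B,B]$ and $\|g\|_2\le1$, that is, if $h$ lies in the unit ball of $\mathrm{PW}_B^2$. For the rectangular window, every admissible $h$ occurs.

The sampling sites are $\omega_l=\omega_0+l\mathfrak b$. For $k\ge2$, the \emph{$k$-window data} are the real numbers
\[
\widetilde r_{j,l}=|\nabla_jh(\omega_l)|+e_{j,l},\qquad 0\le j<k,\quad l\in\mathbb Z.
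\]
They have \emph{noise level} $\delta\in(0,1)$ if $\|e\|_{\ell^2}\le\delta$. When $\mathfrak b<1/(4B)$, all results also hold with the weaker requirement $\|e\|_{\ell^\infty}\le\delta$. Throughout,
\[
M=\log(1/\delta),\qquad \tau=2\pi Bb\le\pi .
\]

Let $\beta\in\mathbb R$, $x_n=\beta+nb$, $h_n=h(x_n)$ and $J=\{0,\dots,N\}$. Write $h_n^\sigma$ for $h_n$ if $\sigma=1$ and for $\overline{h_n}$ if $\sigma=-1$. The error of a vector $\widetilde h\in\mathbb C^J$ is measured by the pseudometric
\[
\dist_J(\widetilde h,h)=\min_{|\lambda|=1,\ \sigma=\pm1}\Big(b\sum_{n\in J}|\widetilde h_n-\lambda h_n^\sigma|^2\Big)^{1/2}.
\]
The minimax error is
\[
\mathcal E_k(\delta,N)=\inf_{\mathcal A}\,\sup\,\dist_J(\mathcal A(\widetilde r),h),
\]
where $\mathcal A$ ranges over all maps from data to $\mathbb C^J$, and the supremum is over all admissible $h$ and all their $k$-window data of noise level $\delta$. We also set
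\[
G_{mn}=b\re(h_n\overline{h_m}),\qquad
\varsigma_J=\min_{|\lambda|=1}\Big(b\sum_{n\in J}|\im(\lambda h_n)|^2\Big)^{1/2},\qquad
\alpha_J=\frac{bE_J}{\|g\|_2^2}.
\]
Let $U$ be the matrix with rows $\sqrt b\,(\re h_n,\im h_n)$, $n\in J$. Then $G=UU^{\mathsf T}$, and $\varsigma_J$ is the smaller singular value of $U$. The larger one is at most $1$, so the Cauchy-Binet formula gives
\[
\varsigma_J\ge b\max_{0\le n<N}S_n .
\]

Constants $c,C>0$ may depend on $B,b,\mathfrak b,k$ and on fixed auxiliary parameters, but never on $h,N,\delta,\beta,\omega_0$. In the algorithm and in the proofs we replace $h$ by $\sqrt b\,h(\beta+b\,\cdot)$ and rescale $B$ and $\mathfrak b$ accordingly. This preserves $\tau$ and multiplies the noise level by the constant $\sqrt b$, which affects none of the statements. Thus, unless stated otherwise, we work there with
\begin{equation}\label{eq:norm}
b=1,\qquad\beta=0,\qquad |h(z)|\le\|h\|_2\,e^{\tau|\im z|},\qquad \sum_{n\in\mathbb Z}|h_n|^2=\|h\|_2^2 .
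\end{equation}
For an entire function $F$, we write $F^*(z)=\overline{F(\overline z)}$.

\subsection{Basic results}
We begin with the stability theorem of \cite{CLSZ2}, which is used only in Corollary~\ref{cor:long}. The form below is obtained by taking an exact third sequence and $\eta=\nu^2/11$ in that theorem.

\begin{proposition}[{\cite[Theorem 4.1]{CLSZ2}}]\label{prop:clsz}
Assume that $E_J>0$ and that \eqref{eq:trans} holds with $\nu>0$. Let $\widetilde r_n$ $(0\le n\le N)$ and $\widetilde d_n$ $(0\le n<N)$ approximate $|h_n|$ and $|h_{n+1}-h_n|$, with an error vector of $\ell^2$-norm at most $\delta_J\sqrt{E_J}$ and $\ell^\infty$-norm at most $\nu^2\sqrt{E_J}/11$. Let $\varepsilon_n$ equal $\sgn\im(h_{n+1}\overline{h_n})$ up to a common sign. Put $\widetilde R_n=(\widetilde r_{n+1}^2+\widetilde r_n^2-\widetilde d_n^2)/2$ and
\begin{equation}\label{eq:rec}
\widetilde h_0=\widetilde r_0,\qquad
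\widetilde h_{n+1}=\Big(\widetilde R_n+i\varepsilon_n\sqrt{\widetilde r_{n+1}^2\widetilde r_n^2-\widetilde R_n^2}\Big)\Big/\,\overline{\widetilde h_n}.
\end{equation}
Then the recursion is well defined, and
\begin{equation}\label{eq:lip}
\dist_J(\widetilde h,h)^2\le bE_J\,\delta_J^2\big(1+10(1+\delta_J)^3\nu^{-2}\big).
\end{equation}
\end{proposition}

The next lemma passes from Gram matrices to vectors. Estimates of this kind are well known; see Powers and St{\o}rmer \cite{PS} and Tu et al.\ \cite{Tu}.

\begin{lemma}\label{lem:gram}
Let $U,V$ be real matrices of the same size with two columns, let $\varsigma$ be the smaller singular value of $U$, and put $\Delta=\|UU^{\mathsf T}-VV^{\mathsf T}\|_F$. Then $d=\min_{O\in O(2)}\|U-VO\|_F$ satisfies $d^2\le2\Delta$ and $\varsigma d\le\sqrt2\,\Delta$.
\end{lemma}

\begin{proof}
By the polar decomposition, we may assume that $U^{\mathsf T}V$ is symmetric and positive semidefinite. Put $E=U-V$ and $S=U+V$. Since $E^{\mathsf T}S$ is symmetric,
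\[
\Delta^2=\tfrac14\|ES^{\mathsf T}+SE^{\mathsf T}\|_F^2\ge\tfrac12\tr(E^{\mathsf T}E\,S^{\mathsf T}S).
\]
The matrix $S^{\mathsf T}S$ dominates both $U^{\mathsf T}U$ and $E^{\mathsf T}E$. Hence the trace is at least $\varsigma^2d^2$ and at least $d^4/2$.
\end{proof}

We also need a minimum modulus estimate of Cartan type; compare \cite{Levin}. Set
\[
\mathbb D=\{z:|z|\le4N\},\qquad L_y=\{t+iy:-N\le t\le2N\}.
\]

\begin{lemma}\label{lem:min}
For $0<\epsilon\le1/4$ and $C_0\ge1$ there is $c>0$ with the following property. Let $1\le N\le cM$, and let $F$ be entire with $|F(z)|\le C_0e^{C_0|z|}$ for $|z|\le M/2$. Then
\begin{equation}\label{eq:good}
\max_{\mathbb D}|F|\le\delta^{-\epsilon^2}\Big(\min_{L_y}|F|+\delta^2\Big)
\end{equation}
for all $y\in[\epsilon N,2\epsilon N]$ outside a set of measure at most $\epsilon N/4$.
\end{lemma}

\begin{proof}
Put $\eta=\epsilon^2/6$. Choose $\rho\ge8$ with $(\rho+4)^2/(\rho-4)^2\le1+\eta$, and then $A>4\rho$ with
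\[
4\log(16e\rho/\epsilon)\le\eta\log(A/4\rho).
\]
For small $c$ we have $AN\le M/2$ and $C_0e^{C_0AN}\le1/\delta$. The function $F_0(z)=F(Nz)/(C_0e^{C_0AN})$ is bounded by $1$ for $|z|\le A$. We may assume that $\max_{\mathbb D}|F|\ge\delta^2$, so that $\mu:=\max_{|z|\le4}|F_0|\ge\delta^3$.

Let $\zeta_1,\dots,\zeta_n$ be the zeros of $F_0$ in $|z|<\rho$, with multiplicity. Then
\[
-\log|F_0|=v+\sum_{j=1}^n\mathsf g_j,\qquad \mathsf g_j(z)=\log\frac{|A^2-\overline{\zeta_j}z|}{A|z-\zeta_j|},
\]
where $v$ is nonnegative and harmonic in $|z|<\rho$. For $|z|\le4$,
\[
\log\frac A{4\rho}\le\mathsf g_j(z)\le\log\frac{2A}{|\im(z-\zeta_j)|}.
\]
Evaluation at a point where $\mu$ is attained gives $n\log(A/4\rho)\le\log(1/\mu)$. Comparing with the same point and applying Harnack's inequality to $v$, we get
\[
-\log|F_0(z)|\le(1+\eta)\log\frac1\mu+\sum_{j=1}^n\log\frac{8\rho}{|\im z-\im\zeta_j|},\qquad|z|\le4 .
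\]
Each summand is nonnegative and has mean at most $\log(16e\rho/\epsilon)$ over $\im z\in[\epsilon,2\epsilon]$. By Markov's inequality, the sum is at most $\eta\log(1/\mu)$ outside a quarter of this interval. For the remaining heights, $|F_0(z)|\ge\mu^{1+2\eta}\ge\mu\delta^{\epsilon^2}$.
\end{proof}

\subsection{A Lower Bound for Any Number of Windows}
As in \cite{CCD}, we compare the sum and the difference of two separated pieces. To reach the exact exponent, we build the pieces from the Fourier transform of a nonlinear chirp,
\[
\Phi_a(x)=\int_0^\pi\Big(\tan\frac z2\Big)^{ia}e^{-ix(z-\pi/2)}\,dz,\qquad a\ge2.
\]
This function has exponential type at most $\pi/2$. On $\mathbb R$ it is bounded by $\pi$, and it is real by the substitution $z\mapsto\pi-z$.

\begin{lemma}\label{lem:chirp}
For each $S>0$ there is $C>0$ such that, for real $x,x'$ and $a\ge2$,
\begin{align}
|\Phi_a(x)|&\le a^Ce^{-\pi a}\ \ (x\le-a),\qquad |\Phi_a(x)|\le a^Ce^{-\pi a/2}\ \ (x\le S),\label{eq:ch1}\\
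|\Phi_a(x)\Phi_a(-x')|&\le a^Ce^{-\pi a}\ \ (|x-x'|\le S).\label{eq:ch2}
\end{align}
Moreover, as $a\to\infty$, we have $|\Phi_a(a)|\asymp a^{-1/3}$ and $|\Phi_a(\xi a)|\asymp a^{-1/2}e^{-\pi a\mathcal H(\xi)}$, locally uniformly in $\xi\in(0,1)$.
\end{lemma}

\begin{proof}
For $z=t+iy$ with $y>0$, the point $\tan(z/2)=(\sin t+i\sinh y)/(\cos t+\cosh y)$ lies in the upper half-plane. So the integrand is analytic for $y>0$, with modulus
\[
\exp\big(xy-a\arg(\sin t+i\sinh y)\big).
\]
It is bounded near the real axis and continuous up to it except at multiples of $\pi$. We may therefore deform the path.

Put $\gd y=\arctan\sinh y$ and $y_*=\log(2a)$, so that $\gd y_*\ge\pi/2-1/a$. Define
\[
\Lambda(x)=\max_{0\le r\le y_*}(a\gd r-xr),\qquad x\ge0 .
\]
This function is nonincreasing and $y_*$-Lipschitz. It vanishes for $x\ge a$, and $\pi a/2-1\le\Lambda(0)\le\pi a/2$.

On the arc $\gamma_r$ given by $\sinh y=\sinh r\sin t$, $0\le t\le\pi$, the argument above equals $\gd r$ and $y\le r$. The arc has length at most $\pi+2r$. Hence
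\[
|\Phi_a(x)|\le Cy_*e^{-\Lambda(x)},\qquad x\ge0 .
\]
Next use the polygonal path with vertices $0$, $-\pi/2$, $-\pi/2+iy_*$, $3\pi/2+iy_*$, $3\pi/2$, $\pi$. The argument equals $\pi$ on the two real segments and $\pi-\gd y$ on the vertical ones. On the top segment it is at least $\gd y_*\ge\pi-\gd y_*-2/a$. Hence
\[
|\Phi_a(-x)|\le Cy_*e^{-\pi a+\Lambda(x)},\qquad x\ge0 .
\]
These two bounds give \eqref{eq:ch1}, and they give \eqref{eq:ch2} when $xx'\ge0$. If $xx'<0$, then $|x|,|x'|\le S$, and \eqref{eq:ch2} follows from \eqref{eq:ch1}.

For $x=\xi a$, write the integrand as $e^{a\varphi(z)}$, where $\varphi'(z)=i(1/\sin z-\xi)$. If $0<\xi<1$, take $r=\arcosh(1/\xi)$. On $\gamma_r$, the function $\re\varphi$ has its only maximum at $z=\pi/2+ir$. At this point
\[
\re\varphi=-\pi\mathcal H(\xi),\qquad\varphi'=0,\qquad\varphi''=-\sinh r/\cosh^2r<0,
\]
and Laplace's method gives the assertion. If $\xi=1$, we keep the real path. The derivative $1/\sin t-1$ of the phase has a double zero at $\pi/2$ and is monotone on either side. The method of stationary phase gives $|\Phi_a(a)|\asymp a^{-1/3}$.
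\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $k\ge2$. Let $\delta\to0$ and $\tau N/M\to\theta\in(0,\infty)$. If $\theta\le1$, then $\mathcal E_k(\delta,N)\ge\delta^{\mathcal H(\theta)+o(1)}$. If $\theta>1$, then $\liminf\mathcal E_k(\delta,N)\ge1/\sqrt2$.
\end{theorem}

\begin{proof}
We take $b=1$ and centre the block by choosing $\beta=-N/2$. Fix a small $\epsilon>0$ and put
\[
a=\frac{(1+\epsilon)M}\pi,\qquad\gamma=\frac{2(1-\epsilon)\tau}\pi,\qquad\xi=\frac{1-\epsilon}{1+\epsilon}\,\theta .
\]
Then $\gamma N/(2a)\to\xi$.

(i) \emph{Two signals with almost equal data.} Let $\chi$ be a real Schwartz function of exponential type at most $\epsilon\tau$ with $\chi(0)=1$. Let $w_0$ be a real bandlimited Schwartz function such that $w_0$ and $w_0'$ are positive on $[-3/\gamma,3/\gamma]$. Such a function is obtained by dilating one with positive value and derivative at the origin. For $0<X\le a/\gamma$ and $0<A\le Ca^{1/3}$, to be chosen below, set
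\[
u(x)=A\chi(x-X)\Phi_a(\gamma x),\qquad v(x)=u(-x),\qquad w(x)=a^{-1}w_0(x/a),
\]
and $h^\pm=u\pm v+iw$. For large $a$ these functions belong to $\mathrm{PW}_B^2$, and $\|w\|_2=O(a^{-1/2})$. Since $u,v,w$ are real,
\[
\big||\nabla_jh^+|-|\nabla_jh^-|\big|\le2\min\Big\{\frac{|\nabla_ju|\,|\nabla_jv|}{|\nabla_jw|},\ |\nabla_ju|,\ |\nabla_jv|\Big\},\qquad0\le j<k.
\]
For $|x|\le2a/\gamma$ we have $|\nabla_jw|\ge ca^{-2}$, and the first entry is at most $a^Ce^{-\pi a}$ by \eqref{eq:ch2}. For $|x|>2a/\gamma$, one of the other two entries is at most $a^Ce^{-\pi a}/|x|$, by \eqref{eq:ch1} and the decay of $\chi$. So the exact data of $h^+$ and $h^-$ differ in $\ell^2$ by at most $a^C\delta^{1+\epsilon}$, which is eventually less than $\delta$. If both signals are admissible, it follows that
\[
\mathcal E_k(\delta,N)\ge\tfrac12\dist_J(h^+,h^-).
\]

(ii) \emph{The case $\theta\le1$.} Here $0<\xi<1$. Take $X=N/2$, and let $A$ be a constant so small that $h^\pm$ are admissible. Let $x_*\in\{0,1/2\}$ be a point of the block, and define
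\[
\ell(F)=F(X)+F(-X)-\rho\,\big(F(x_*)+F(-x_*)\big),
\]
where the real number $\rho=O(1)$ is chosen so that $\ell(w)=0$. By symmetry, $\ell(h^-)=0$ and $\ell(h^+)=2\ell(u)$. As $\ell$ has real coefficients, $|\ell(F)|$ is invariant under rotation and conjugation of $F$. Hence $\dist_J(h^+,h^-)\ge c|\ell(u)|$. By Lemma~\ref{lem:chirp} and $\mathcal H(\xi)<1/2$,
\[
|\ell(u)|\ge|u(X)|-a^Ce^{-\pi a/2}=\delta^{(1+\epsilon)\mathcal H(\xi)+o(1)}.
\]
Now let $\epsilon\to0$.

(iii) \emph{The case $\theta>1$.} Take $\epsilon$ so small that $\xi>1$. Let $X=a/\gamma$ and choose $A$ so that $\|u\|_2=2^{-1/2}-\epsilon$. Since $A|\Phi_a(a)|=|u(X)|\le\|u\|_2$, we have $A\le Ca^{1/3}$. The rapid decay of $\chi$ gives
\begin{equation}\label{eq:conc}
\sum_{|x_n-X|>\sqrt a}(1+|x_n|)^{2s}|u(x_n)|^2\to0\qquad\text{for every }s\ge0 .
\end{equation}
Also $X+\sqrt a<N/2$ for large $a$. Up to $o(1)$, the samples of $u$ and $v$ are therefore supported in disjoint parts of the block. Thus $h^\pm$ are eventually admissible, and $|1-\lambda|^2+|1+\lambda|^2=4$ gives $\dist_J(h^+,h^-)=2\|u\|_2+o(1)$. Letting $\epsilon\to0$ completes the proof.
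\end{proof}

\section{A Two-Window Reconstruction Algorithm}

In this section we describe the algorithm in the normalization \eqref{eq:norm}. Its starting point is the square-root method of \cite{CLSZ2}. We move the square root and the recursion to a horizontal line in the complex plane, an idea used by Thakur \cite{Thakur} for real sign retrieval. The line is selected from the data. On it we compute only quantities that are even in the square root, and we return to the real axis by a damped Cauchy integral.

Define the entire functions
\[
P=hh^*,\qquad K^+=h(\cdot+1)h^*,\qquad K^-=h^*(\cdot+1)h,
\]
and define $R$ and $I$ by $K^\pm=R\pm iI$. With $P_\nabla=(\nabla_1h)(\nabla_1h)^*$, we have
\begin{equation}\label{eq:RQ}
R=\tfrac12\big(P(\cdot+1)+P-P_\nabla\big),\qquad Q:=I^2=P(\cdot+1)P-R^2 .
\end{equation}
For $m\le n$, the Gram entry $G_{mn}$ is the value at $\zeta=0$ of
\begin{align}
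W_{mn}(\zeta)&:=\tfrac12\big(h(\zeta+n)h^*(\zeta+m)+h^*(\zeta+n)h(\zeta+m)\big)\notag\\
&\phantom{:}=\frac{P(\zeta+m)}2\sum_\pm\prod_{j=m}^{n-1}\frac{R(\zeta+j)\pm iI(\zeta+j)}{P(\zeta+j)} .\label{eq:W}
\end{align}

We approximate $P$ and $P_\nabla$ by
\begin{equation}\label{eq:interp}
\widetilde P(z)=\sum_l\widetilde r_{0,l}^{\,2}\Psi(z-\omega_l),\qquad
\widetilde P_\nabla(z)=\sum_l\widetilde r_{1,l}^{\,2}\Psi(z-\omega_l),
\end{equation}
and form $\widetilde R$ and $\widetilde Q$ from them as in \eqref{eq:RQ}. Let $\sinc z=\sin(\pi z)/(\pi z)$. If $\mathfrak b=1/(4B)$, we take $\Psi(z)=\sinc(z/\mathfrak b)$ and sum over all $l$. If $\mathfrak b<1/(4B)$, we use the kernel of Helms and Thomas \cite{HT},
\[
\Psi(z)=\sinc(z/\mathfrak b)\sinc^q(\vartheta z/q),\qquad\vartheta=1/\mathfrak b-4B,\quad q=\lceil M\rceil+2,
\]
and sum only over $|\omega_l|\le M+q/\vartheta$. In this case the algorithm reads $O(M)$ samples.

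\begin{lemma}\label{lem:interp}
For $|z|\le M-1$, we have $|\widetilde P(z)-P(z)|+|\widetilde R(z)-R(z)|\le CM\delta e^{C|z|}$.
\end{lemma}

\begin{proof}
It suffices to bound the errors of $\widetilde P$ and $\widetilde P_\nabla$ for $|z|\le M$, and the two are treated alike. The error of each squared sample is at most $C|e_{j,l}|$. If $\mathfrak b=1/(4B)$, the Shannon sampling theorem shows that $\widetilde P-P$ has norm at most $C\delta$ in $\mathrm{PW}_{2B}^2$, which is enough.

Otherwise, apply the sampling theorem to $w\mapsto P(w)\sinc^q(\vartheta(z-w)/q)$. This gives $P(z)=\sum_{l\in\mathbb Z}P(\omega_l)\Psi(z-\omega_l)$. Moreover,
\[
|\Psi(z-\omega_l)|\le e^{C|z|}\min\Big\{1,\Big(\frac q{\pi\vartheta|z-\omega_l|}\Big)^q\Big\}.
\]
The omitted terms therefore contribute at most $C\pi^{-q}e^{C|z|}\le C\delta e^{C|z|}$. Each of the $O(M)$ retained terms has error at most $C\delta e^{C|z|}$.
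\end{proof}

The procedure is listed as Algorithm~\ref{alg}. It has a parameter $\kappa\in(0,1/2)$, and $c_0$ is a small absolute constant fixed in the proof of Theorem~\ref{thm:block}. The square root in Step~4 exists because $\widetilde Q$ either vanishes identically or has finitely many zeros on $L_y$.

\begin{algorithm}[ht]
\caption{Reconstruct $h$ on $J$ by the complex square-root method.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\epsilon=c_0\kappa$ and compute $\widetilde P,\widetilde R,\widetilde Q$ from the two-window data by \eqref{eq:interp} and \eqref{eq:RQ};
\STATE if $\max_{\mathbb D}|\widetilde P|\le\delta^{1-\kappa/2}$, return $\widetilde G=0$ and $\widetilde h=0$;
\STATE choose any $y\in[\epsilon N,2\epsilon N]$ such that \eqref{eq:good} holds for $F=\widetilde P$ and for $F=\widetilde Q$;
\STATE choose any continuous function $\widetilde I$ on $L_y$ with $\widetilde I^{\,2}=\widetilde Q$;
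\STATE for $0\le m\le n\le N$ and $\zeta=t+iy$, $|t|\le N$, compute $\widetilde W_{mn}(\zeta)$ by inserting $\widetilde P,\widetilde R,\widetilde I$ into \eqref{eq:W};
\STATE set
\[
\widetilde G_{mn}=\widetilde G_{nm}=-\frac1\pi\im\int_{-N+iy}^{N+iy}\widetilde W_{mn}(\zeta)\,e^{-2M\zeta^2/N^2}\,\frac{d\zeta}\zeta;
\]
\STATE from the spectral decomposition of $\widetilde G$, find a real $(N+1)\times2$ matrix $V$ minimizing $\|\widetilde G-VV^{\mathsf T}\|_F$, and return $\widetilde G$ and $\widetilde h_n=V_{n,1}+iV_{n,2}$.
\end{algorithmic}
\end{algorithm}

\section{Deterministic Stability without Transversality}

We now analyze Algorithm~\ref{alg}, first on the block and then on the whole time slice.

\begin{theorem}[Two-window stability on a block]\label{thm:block}
For every $\kappa\in(0,1/2)$ there is $c_\kappa>0$ such that the following holds. Let $h$ be admissible, let its two-window data have noise level $\delta$, and let $1\le N\le c_\kappa\log(1/\delta)$. Then Algorithm~\ref{alg} is well defined, and
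\begin{equation}\label{eq:block}
\max_{m,n\in J}|\widetilde G_{mn}-G_{mn}|\le\delta^{1-\kappa},\qquad
\dist_J(\widetilde h,h)\le\frac{\delta^{1-\kappa}}{\varsigma_J+\sqrt\delta}\le\delta^{1/2-\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\Gamma=\delta^{-\epsilon^2}$. We write $X\preceq Y$, or $X=O_\Gamma(Y)$, if $|X|\le\Gamma^{p}Y$ with an absolute exponent $p$. Only finitely many exponents occur below. We fix $c_0\le1/2$ so small that $\Gamma^p\le\delta^{-\kappa/8}$ for all of them.

Next we choose $c_\kappa$ so small that $2$, $N$, $1/\epsilon$, $e^{8\tau N}$ and the factor $CMe^{4CN}$ from Lemma~\ref{lem:interp} are at most $\Gamma$, and that Lemma~\ref{lem:min} applies to $h,h^*,\widetilde P,\widetilde Q$. This is possible because $M\ge N/c_\kappa\ge1/c_\kappa$. Then at least half of the heights $y$ are allowed in Step~3, and
\begin{equation}\label{eq:PR}
\widetilde P-P\preceq\delta,\qquad\widetilde R-R\preceq\delta\qquad\text{on }\mathbb D .
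\end{equation}
The rest of the proof has four steps.

(i) \emph{The size of $h$ on $L_y$.} Let $\mu=\max_{\mathbb D}|h|=\max_{\mathbb D}|h^*|$. By Lemma~\ref{lem:min}, there is a point of $\mathbb D$ at which both $|h|+\delta^2$ and $|h^*|+\delta^2$ are at least $\mu/\Gamma$. With \eqref{eq:PR}, this gives
\[
\mu^2\preceq\max_{\mathbb D}|\widetilde P|+\delta .
\]
If the algorithm stops in Step~2, then $|G_{mn}|\le\mu^2\preceq\delta^{1-\kappa/2}$. So \eqref{eq:Gerr} below holds in this case, and we take $V=0$.

Suppose that it does not stop. Then $\mu^2\ge\delta^{1-\kappa/2}/2$, and
\[
\delta':=\delta/\mu^2\le2\delta^{\kappa/2}.
\]
By Step~3 and \eqref{eq:PR}, we have $\mu^2\preceq\min_{L_y}|F|+\delta'\mu^2$ for $F=\widetilde P$ and for $F=P$. The last term can be absorbed into the left side. As $P=hh^*$, we obtain
\begin{equation}\label{eq:size}
\mu^2\preceq|\widetilde P|,\qquad\mu^2\preceq|P|,\qquad\mu\preceq|h|,\qquad\mu\preceq|h^*|\qquad\text{on }L_y .
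\end{equation}
In particular, Step~5 is well defined.

(ii) \emph{The square root.} Replacing $\widetilde I$ by $-\widetilde I$ does not change $\widetilde W_{mn}$. We claim that, after such a replacement if necessary,
\begin{equation}\label{eq:ds}
ds\preceq\delta\mu^2,\qquad\text{where}\quad d=\max_{L_y}|\widetilde I-I|,\quad s=\max_{L_y}\big(|\widetilde I|+|I|\big).
\end{equation}
Let $E=\delta^2+\max_{L_y}|\widetilde Q-Q|$. Since $L_y$ and $L_y+1$ lie in $\mathbb D$, the functions $P$, $P(\cdot+1)$ and $R$ are bounded by $\mu^2$ on $L_y$. Hence $E\preceq\delta\mu^2$.

If $\min_{L_y}|\widetilde Q|\le2E$, then Step~3 gives $\max_{L_y}|\widetilde Q|\preceq E$, and so $ds\le s^2\preceq E$. Otherwise $|Q/\widetilde Q-1|\le1/2$ on $L_y$. The continuous function $I/\widetilde I$ is then the principal square root of $Q/\widetilde Q$ times one fixed sign, which we may take to be $+$. Thus $|\widetilde I-I|\le E/|\widetilde I|$ and $|I|\le2|\widetilde I|$. By Step~3 and $\min_{L_y}|\widetilde Q|\ge\delta^2$,
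\[
ds\le3E\,\frac{\max_{L_y}|\widetilde I|}{\min_{L_y}|\widetilde I|}\preceq E .
\]
This proves \eqref{eq:ds}.

(iii) \emph{The products.} Fix $\zeta=t+iy$ with $|t|\le N$, and write $F_{[j]}=F(\zeta+j)$. For $j\in J$ the point $\zeta+j$ lies on $L_y$. We have $1/K^\pm_{[j]}=(R_{[j]}\mp iI_{[j]})/(P_{[j]}P_{[j+1]})$. Therefore \eqref{eq:PR}--\eqref{eq:ds} give, for $0\le j<N$,
\[
\frac{\widetilde R_{[j]}\pm i\widetilde I_{[j]}}{\widetilde P_{[j]}}
=\frac{K^\pm_{[j]}}{P_{[j]}}\big(1\pm\xi_j+O_\Gamma(\delta')\big),\qquad
\xi_j=\frac{i(\widetilde I_{[j]}-I_{[j]})R_{[j]}}{P_{[j]}P_{[j+1]}} .
\]
Here $\xi_j\preceq d/\mu^2\preceq\sqrt{\delta'}$, because $d\le s$. Recall that $|\prod(1+u_j)-1-\sum u_j|\le(\sum|u_j|)^2$ if $\sum|u_j|\le1$. Since $N\le\Gamma$, the product of the brackets over $m\le j<n$ equals $1\pm\Xi+O_\Gamma(\delta')$, where $\Xi=\sum_j\xi_j\preceq d/\mu^2$. The exact products telescope, and we find
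\[
\widetilde W_{mn}(\zeta)-W_{mn}(\zeta)=\frac\Xi2\big(h_{[n]}h^*_{[m]}-h^*_{[n]}h_{[m]}\big)+O_\Gamma(\delta).
\]
By another telescoping and \eqref{eq:size},
\[
h_{[n]}h^*_{[m]}-h^*_{[n]}h_{[m]}=h^*_{[m]}h^*_{[n]}\sum_{j=m}^{n-1}\frac{2iI_{[j]}}{h^*_{[j]}h^*_{[j+1]}}\preceq s .
\]
In view of \eqref{eq:ds}, we conclude that $\widetilde W_{mn}(\zeta)-W_{mn}(\zeta)\preceq\delta$.

(iv) \emph{The return to the real axis.} Apply Cauchy's formula at $0$ to $W_{mn}(\zeta)e^{-2M\zeta^2/N^2}$ on the rectangle $|\re\zeta|\le N$, $|\im\zeta|\le y$. On the vertical sides, $|W_{mn}|\le\mu^2\le\Gamma$, and the Gaussian has modulus at most $\delta$ because $y\le N/2$. Since $W_{mn}^*=W_{mn}$, the horizontal sides add up to the expression in Step~6 with $W_{mn}$ in place of $\widetilde W_{mn}$. On these sides $|\zeta|\ge\epsilon N$, and the Gaussian has modulus at most $e^{8\epsilon^2M}=\Gamma^8$. By (iii), $\widetilde G_{mn}-G_{mn}\preceq\delta$.

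Whether or not the algorithm stops in Step~2, we have shown that
\begin{equation}\label{eq:Gerr}
\max_{m,n\in J}|\widetilde G_{mn}-G_{mn}|\preceq\delta^{1-\kappa/2}.
\end{equation}
The choice of $V$ gives $\Delta:=\|G-VV^{\mathsf T}\|_F\le2\|G-\widetilde G\|_F\preceq\delta^{1-\kappa/2}$. By Lemma~\ref{lem:gram},
\[
(\varsigma_J+\sqrt\delta)\dist_J(\widetilde h,h)\le\sqrt2\,\Delta+\sqrt{2\delta\Delta}\preceq\delta^{1-\kappa/2}.
\]
This proves \eqref{eq:block} with $3\kappa/4$ in place of $\kappa$, which leaves room for the constant coming from the normalization \eqref{eq:norm}.
\end{proof}

Let $g^\sigma(t)$ denote $g(t)$ for $\sigma=1$ and $\overline{g(-t)}$ for $\sigma=-1$.

\begin{theorem}[Two-window stability on a time slice]\label{thm:slice}
In the setting of Theorem~\ref{thm:block}, let $\|g\|_2=1$. Put $\widetilde g(t)=b\sum_{n\in J}\widetilde h_ne^{2\pi ix_nt}$ for $|t|\le1/(2b)$, and $\widetilde g(t)=0$ otherwise. Then
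\[
\min_{|\lambda|=1,\ \sigma=\pm1}\|\widetilde g-\lambda g^\sigma\|_2^2\le\Big(\frac{\delta^{1-\kappa}}{\varsigma_J+\sqrt\delta}\Big)^2+1-\alpha_J\le\delta^{1-2\kappa}+1-\alpha_J .
\]
\end{theorem}

\begin{proof}
On $[-1/(2b),1/(2b)]$ we have $g^\sigma(t)=b\sum_nh_n^\sigma e^{2\pi ix_nt}$. By Parseval's identity, the left side equals $\dist_J(\widetilde h,h)^2+b\sum_{n\notin J}|h_n|^2$.
\end{proof}

Blocks of three points are already enough to replace the third window of the $K$-sign method.

\begin{corollary}\label{cor:long}
For $0<\kappa<1$ there is $c>0$ with the following property. Let $\|g\|_2=1$, let $N\ge2$ be arbitrary, and suppose that $x_0,\dots,x_N$ are sampling sites. Assume \eqref{eq:trans} with $\nu>0$, and let $\delta\le c(\alpha_J\nu)^{2+\kappa}$. Then Algorithm~\ref{alg} computes the signs $\varepsilon_n$ of Proposition~\ref{prop:clsz} from the two-window data, and the recursion \eqref{eq:rec} satisfies \eqref{eq:lip}.
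\end{corollary}

\begin{proof}
We use the identity behind the $K$-sign method \cite{CLSZ2},
\[
G_{n,n+1}G_{n+1,n+2}-G_{n+1,n+1}G_{n,n+2}=I(n)I(n+1).
\]
The right side has modulus at least $(\alpha_J\nu)^2$. Run the algorithm on $\{n,n+1,n+2\}$ with parameter $\kappa/(2+\kappa)$. By Theorem~\ref{thm:block}, it gives the left side with error at most $6\delta^{2/(2+\kappa)}$. For small $c$, this determines $\varepsilon_n\varepsilon_{n+1}$, and the $\ell^\infty$ hypothesis of Proposition~\ref{prop:clsz} holds as well.
\end{proof}

\section{The Optimal H\"older Exponent}

In this section we show that Theorem~\ref{thm:lower} is sharp. For two signals with the same data, Theorem~\ref{thm:block} bounds the difference of their Gram kernels at integer distances from the diagonal. We transfer this bound to the points $(z,\overline z)$ and from there to all pairs of real points.

The transfer rests on a maximum principle for indefinite sums of squares. Its proof combines the classical determinant solution of the Toda equations, for which see Lin, Wei and Ye \cite{LWY}, with a comparison argument in the manner of Ahlfors \cite{Ahlfors}.

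\begin{lemma}\label{lem:toda}
Let $f_1,\dots,f_4$ be entire and bounded on $\im z\ge-1$. Let $D=\sum_{l=1}^4\pm|f_l|^2$ with any choice of signs, and put $D_j=\det(\partial^p\overline\partial^{\,q}D)_{0\le p,q<j}$. If $|D_j|\le1$ on $\mathbb R$ for $1\le j\le4$, then
\[
|D(x+iy)|\le(1+y)^5,\qquad y\ge0 .
\]
\end{lemma}

\begin{proof}
The functions $D_j$ are real, and by Cauchy's estimates they are bounded for $y\ge0$. Set $D_0=1$. We have $D_5=0$, since its matrix has rank at most four. The Desnanot-Jacobi identity reads $D_j\partial\overline\partial D_j-\partial D_j\overline\partial D_j=D_{j-1}D_{j+1}$. Hence
\[
\partial\overline\partial\log|D_j|=D_{j-1}D_{j+1}/D_j^2\qquad\text{where }D_j\ne0 .
\]
For $\eta>0$ and $0\le j\le5$, define
\[
u_j(z)=|D_j(z)|\,(1+y)^{-j(6-j)}\,|z+i|^{-j\eta},\qquad z=x+iy,\quad y\ge0.
\]
Then $u_0=1$ and $u_5=0$. The functions $u_1,\dots,u_4$ are at most $1$ on $\mathbb R$ and tend to zero at infinity.

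Suppose that $\sup_{j,z}u_j(z)>1$. The supremum is then attained for some $1\le j\le4$ at a point with $y>0$. At this point,
\[
\frac{|D_{j-1}D_{j+1}|}{D_j^2}=\frac{u_{j-1}u_{j+1}}{u_j^2\,(1+y)^2}\le\frac1{(1+y)^2}.
\]
Since $j(6-j)\ge5$, we reach the contradiction
\[
0\ge\partial\overline\partial\log u_j\ge\frac{j(6-j)/4-1}{(1+y)^2}>0 .
\]
Thus $u_1\le1$, and we let $\eta\to0$.
\end{proof}

The second tool is a Phragm\'en-Lindel\"of estimate. For $a\ge4$, let $\mathcal D_a=\{\re s>0\}\setminus[a,\infty)$. With principal branches, define
\[
\Theta_a(s)=\frac{2\tau}\pi\Big(s\log\big(a+\sqrt{a^2-s^2}\big)-s\log s+a\arcsin\frac sa\Big),\qquad s\in\mathcal D_a .
\]
Directly from this formula and \eqref{eq:H},
\begin{align}
\Theta_a(s)&=\tau a\big(1-2\mathcal H(s/a)\big)\ge0,&&0<s<a,\label{eq:Th1}\\
\re\Theta_a(s)&=\frac{2\tau}\pi\re s\,\log a+O(1),&&|s|\le2 .\label{eq:Th2}
\end{align}

\begin{lemma}\label{lem:PL}
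Let $F$ be analytic on $\re s\ge0$ and satisfy $|F(s)|\le e^{\tau a+\tau|\im s|}$ there. If $|F(iy)|\le e^{\tau|y|}$ for real $y$, then $|Fe^{-\Theta_a}|\le1$ on $\mathcal D_a$.
\end{lemma}

\begin{proof}
The boundary values of $\re\Theta_a$ are $\tau|y|$ at $s=iy$ and $\tau a$ on both sides of the slit. As $s\to\infty$ with $\pm\im s>0$, the difference of the two logarithms is $\mp i\pi/2+O_a(1/|s|)$, and $\re\arcsin(s/a)$ stays bounded. So $\re\Theta_a(s)-\tau|\im s|$ is bounded on $\mathcal D_a$. Hence $Fe^{-\Theta_a}$ is a bounded analytic function with boundary values of modulus at most $1$, and the Phragm\'en-Lindel\"of principle applies.
\end{proof}

We can now prove the main result.

\begin{theorem}[Optimal exponent and threshold]\label{thm:main}
Let $0<b<1/(2B)$, $0<\mathfrak b\le1/(4B)$ and $k\ge2$. Suppose that
\[
\delta\to0,\qquad\frac{2\pi BbN}{\log(1/\delta)}\to\theta\in(0,\infty).
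\]
If $\theta\le1$, then
\[
\mathcal E_k(\delta,N)=\delta^{\mathcal H(\theta)+o(1)} .
\]
This rate is attained by selecting any admissible signal consistent with the data of the first two windows at noise level $\delta$. If $\theta>1$, then $\liminf\mathcal E_k(\delta,N)\ge1/\sqrt2$.
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}, and the upper bound is trivial for $\theta=1$. Let $\theta<1$, and let $h$ and $h^\circ$ be admissible signals consistent with the same two-window data. We show in three steps that $\dist_J(h^\circ,h)\le\delta^{\mathcal H(\theta)+o(1)}$, uniformly in the pair.

Write $h=f_1+if_2$ and $h^\circ=f_3+if_4$ with $f_l^*=f_l$. Define
\begin{gather*}
\mathcal K(z,w)=\tfrac12\big(f_1(z)f_1(w)+f_2(z)f_2(w)-f_3(z)f_3(w)-f_4(z)f_4(w)\big),\\
F_x(s)=\mathcal K(x+s/2,x-s/2).
\end{gather*}
The first two products add up to $\frac12(h(z)h^*(w)+h^*(z)h(w))$, and similarly for the last two. So \eqref{eq:norm} gives $|\mathcal K(z,w)|\le e^{\tau|\im z|+\tau|\im w|}$. For real $x$, the function $F_x$ is therefore even and entire, with $|F_x(s)|\le e^{\tau|\im s|}$.

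Fix $\kappa>0$ with $3\kappa<1-\theta$. Apply Theorem~\ref{thm:block} to $h$ and $h^\circ$ with the same output $\widetilde G$, on a block with an arbitrary real starting point. For small $\delta$ this gives
\begin{equation}\label{eq:lattice}
|F_x(j)|\le\delta^{1-\kappa},\qquad x\in\mathbb R,\quad j=0,1,\dots,\lfloor c_\kappa M\rfloor .
\end{equation}
Set
\[
\Omega=\sup\{|F_x(s)|:x\in\mathbb R,\ s\in\mathbb C,\ |s|\le1\}<\infty .
\]
If $\Omega=0$, then $\mathcal K=0$ and the claim follows from Lemma~\ref{lem:gram}. So let $\Omega>0$.

(i) \emph{A bound on the imaginary axis.} For $|s|\le1$, the entire function $x\mapsto F_x(s)$ has type at most $2\tau$ and is bounded by $\Omega$ on $\mathbb R$. It is therefore bounded by $e^\tau\Omega$ for $|\im x|\le1/2$. Hence $|\mathcal K(z,w)|\le e^\tau\Omega$ whenever $z$ and $w$ lie within distance $1/2$ of the same real point.

Consider
\[
D(z)=\mathcal K(z,\overline z)e^{i\tau(z-\overline z)}=\tfrac12\sum_{l=1}^4\pm|f_l(z)e^{i\tau z}|^2 .
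\]
Cauchy's estimates for $\mathcal K(z,w)e^{i\tau(z-w)}$ give $|\partial^p\overline\partial^{\,q}D|\le C\Omega$ on $\mathbb R$ for $p,q\le3$. With a larger $C$, Lemma~\ref{lem:toda} applies to $D/(C\Omega)$. Taking $z=x+i|y|/2$, we obtain a constant $C_1\ge1$ such that
\begin{equation}\label{eq:anti}
|F_x(iy)|\le C_1\Omega\,|1+iy|^5e^{\tau|y|},\qquad x,y\in\mathbb R .
\end{equation}

(ii) \emph{For small $\delta$, we have $\Omega<\delta^{1-2\kappa}$.} The argument is a quantitative form of the proof of Carlson's theorem \cite{Levin}, and it is the only place where $\tau<\pi$ is needed. Suppose that $\Omega\ge\delta^{1-2\kappa}$. Put $a=M/\tau$ and
\[
H(s)=\frac{F_x(s)e^{-\Theta_a(s)}}{C_1\Omega(1+s)^5}.
\]
By \eqref{eq:anti} and Lemma~\ref{lem:PL}, $|H|\le1$ on $\mathcal D_a$. Fix $\gamma\in(\tau/\pi,1)$ and let $n=\lceil M^\gamma\rceil$. For large $M$ we have $n\le\min\{c_\kappa M,a/3\}$. Then \eqref{eq:lattice} and \eqref{eq:Th1} give $|H(j)|\le\delta^\kappa$ for $1\le j\le n$.

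Let $\Pi(s)=\prod_{j=1}^n(s-j)/(s+j)$, and let $\Pi_j$ be this product without its $j$th factor. The function
\[
Z(s)=\sum_{j=1}^nH(j)\frac{\Pi_j(s)}{\Pi_j(j)}
\]
agrees with $H$ at $1,\dots,n$. Since $n\log n=o(M)$, it satisfies $|Z|\le n(2n)^n\delta^\kappa\le n^{-4}$ on the right half-plane for large $M$. We have $|e^s\Pi(s)|=1$ on the imaginary axis and $|e^s\Pi(s)|\ge e^{3n}2^{-n}\ge1$ on the slit. So the bounded analytic function $(H-Z)/(e^s\Pi)$ has modulus at most $2$ on $\mathcal D_a$, and
\[
|H(s)|\le2|e^s\Pi(s)|+n^{-4}.
\]

For $|s|=2$ and $\re s>0$,
\[
\Big|\frac{s-j}{s+j}\Big|^2=1-\frac{4j\re s}{|s+j|^2}\le\exp\Big(-\frac{4j\re s}{(j+2)^2}\Big),
\]
whence $|H(s)|\le Cn^{-2\re s}$. By \eqref{eq:Th2}, evenness and continuity,
\[
|F_x(s)|\le C\Omega M^{-2(\gamma-\tau/\pi)|\re s|},\qquad|s|=2 .
\]
The function $\log|F_x|$ is subharmonic, and the Poisson kernel of the disc $|s|<2$ is bounded below for $|s|\le1$. Hence $|F_x(s)|\le C\Omega M^{-c}$ for $|s|\le1$, uniformly in $x\in\mathbb R$. This says that $\Omega\le C\Omega M^{-c}$, which is false for large $M$.

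(iii) \emph{Conclusion.} Put $M'=(1-3\kappa)M$. By (ii), $C_1\Omega\le e^{-M'}$ for small $\delta$. In view of \eqref{eq:anti}, Lemma~\ref{lem:PL} applies to $e^{M'}F_x(s)/(1+s)^5$ with $a=M'/\tau$. Note that $N<a$ for small $\delta$. By \eqref{eq:Th1} and the monotonicity of $\mathcal H$,
\[
|F_x(s)|\le(1+N)^5\exp\big(-2M'\mathcal H(\tau N/M')\big),\qquad x\in\mathbb R,\quad0\le s\le N .
\]
The Gram matrices of $h$ and $h^\circ$ on $J$ differ by the matrix $(2\mathcal K(m,n))_{m,n\in J}$. Lemma~\ref{lem:gram} now gives
\[
\dist_J(h^\circ,h)\le2(1+N)^3\exp\big(-M'\mathcal H(\tau N/M')\big)=\delta^{(1-3\kappa)\mathcal H(\theta/(1-3\kappa))+o(1)} .
\]
Since $\kappa$ may be arbitrarily small, the proof is complete.
\end{proof}

Finally, we consider the whole time slice under a smoothness assumption. For $s>0$, let $\mathcal S_s$ be the set of $g\in L^2[-B,B]$ such that
\[
b\sum_{n\in\mathbb Z}(1+|nb|)^{2s}|\mathcal Fg(nb)|^2\le1 .
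\]
The left side is the square of a Sobolev norm of order $s$ of the $1/b$-periodization of $g$. Let $\mathcal R_{k,s}(\delta)$ be the minimax value of $\min_{\lambda,\sigma}\|\widetilde g-\lambda g^\sigma\|_2$ over $\mathcal S_s$, for $k$-window data of noise level $\delta$.

\begin{corollary}\label{cor:sob}
Let $b$, $\mathfrak b$ and $k$ be as in Theorem~\ref{thm:main}. As $\delta\to0$,
\[
\frac1{\sqrt2}-o(1)\le\Big(\frac{\log(1/\delta)}{4\pi B}\Big)^s\,\mathcal R_{k,s}(\delta)\le1+o(1).
\]
\end{corollary}

\begin{proof}
In this proof, $B$ and $b$ have their original values. Fix $0<\theta<1$. Reconstruct the samples with $|nb|\le\theta M/(4\pi B)$ as in Theorem~\ref{thm:main}, and replace the others by zero. By Parseval's identity, the squared error is at most
\[
\delta^{2\mathcal H(\theta)+o(1)}+\Big(\frac{\theta M}{4\pi B}\Big)^{-2s}.
\]
Letting $\theta\to1$ gives the upper bound.

For the lower bound, take the pair $h^\pm$ from step (iii) of the proof of Theorem~\ref{thm:lower}, with $N$ even. In the original units, its two pieces are centred at $\pm bX$, where
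\[
bX=(1+o(1))\,\frac{1+\epsilon}{1-\epsilon}\cdot\frac M{4\pi B}.
\]
The term $w$ has Sobolev norm $O(a^{s-1/2})=o(X^s)$. By \eqref{eq:conc}, the squared Sobolev norms of the pair are therefore $(2\|u\|_2^2+o(1))(bX)^{2s}$. Hence $(bX)^{-s}h^\pm$ come from $\mathcal S_s$ for small $\delta$. Their data differ by at most $\delta$, and their distance is $(2\|u\|_2+o(1))(bX)^{-s}$. Any reconstruction errs by at least half of this distance on one of them. It remains to recall that $\|u\|_2=2^{-1/2}-\epsilon$ and to let $\epsilon\to0$.
\end{proof}

\end{document}
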